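\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\poly}{\mathrm{poly}}
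\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\oR}{\overline{R}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand\cleb{{\sc cleb}}

\allowdisplaybreaks

\begin{document}

\title{Mirror Descent Needs a Barrier at Every Facet\\ in Bandit Combinatorial Prediction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online linear optimization over a set of binary vectors of equal weight. With full or semi-bandit information, mirror descent with one coordinate-wise potential has regret of order $\sqrt n$ on every action set. \cite{ABL11} suspected that the bandit game requires a potential with a non-diagonal Hessian. We determine exactly when it does.

Our main tool is a converse to the barrier method. Against adaptive adversaries, if mirror descent with the standard loss estimate has regret $R$, then its potential has curvature at least of order $n/(R\delta)$ at distance $\delta$ from each facet of the convex hull of the actions, and at most of order $R$ far from the boundary. We draw three consequences. First, if the convex hull is an affine section of the cube, a diagonal Hessian attains the optimal worst-case rate up to logarithmic factors, and for every other action set the best regret of a diagonal Hessian is $\Theta(n^{2/3})$. Second, the number of variables that a fixed coordinate-wise potential needs in order to beat $n^{2/3}$ is exactly the extension complexity of the convex hull, which is exponential for perfect matchings. Finally, no potential, whatever its Hessian, has regret $\poly(d)\sqrt n$ on all action sets in dimension $d$.
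\end{abstract}

\section{Introduction}

A combinatorial prediction game is played over $n$ rounds on a set of actions $\cS\subset\{0,1\}^d$. In round $t$ the forecaster draws $V_t\in\cS$. At the same time an adversary, who knows the past and may randomize, picks $\ell_t\in[0,1]^d$. The forecaster pays $\ell_t^TV_t$, and in the {\em bandit game} this number is all that is revealed. The regret is
$$\oR_n=\E\sum_{t=1}^n\ell_t^TV_t-\min_{v\in\cS}\E\sum_{t=1}^n\ell_t^Tv .$$
As in \cite{ABL14}, we assume that all actions have the same number $m$ of ones. We also assume $|\cS|\ge2$, and we write $K=\Conv(\cS)$.

\cite{ABL11} showed that the main forecasters for these games are instances of one strategy, which they called \cleb\ and which is now known as online stochastic mirror descent. Its essential parameter is a convex potential $F$. In the full information and semi-bandit games the choice of $F$ is easy: a potential of the form $\sum_if(w_i)$, which does not depend on $\cS$, gives the optimal worst-case regret $d\sqrt n$. In the bandit game the same approach gave them only a bound of order $n^{2/3}$. In their Section~6 they expressed the belief that a non-diagonal Hessian is needed.

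The worst-case minimax regret of the bandit game has since been found to be $m^{3/2}\sqrt{dn}$ up to logarithmic factors \citep{BCK12,CHK17,Ito19}. The instances of mirror descent known to reach the exponent $1/2$ on general sets use a potential built from $\cS$. It is either the entropy of a distribution on all actions \citep{DHK08,CL12,BCK12} or a self-concordant barrier for $K$ \citep{AHR08,BE15}. \cite{AHR08} explained why a barrier helps: loss estimates are noisy near the boundary of $K$, and the curvature of a barrier absorbs the noise. Diagonal Hessians have been made to work on particular sets, namely paths \citep{AHR08,MFJRF25} and the hypercube \citep{BCK12}.

We show that the curvature at the boundary is necessary, and we use this to decide which potentials can work on which sets. To our knowledge no converse of this kind was known. The closest lower bounds concern forecasters that separate exploration from exploitation \citep{DH06}, methods that use a black-box noisy gradient oracle \citep{HPGS16}, and exponential weights with full information \citep{ABL11}. From the last of these we take the plan of using one adversary against forecasters that move slowly and another against those that move quickly.

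We call $K$ a {\em cube section} if $K=[0,1]^d\cap\Aff(\cS)$, where $\Aff(\cS)$ is the affine hull of $\cS$.

\begin{example}
The $m$-subsets of a set, the paths through a layered graph, and the perfect matchings of a bipartite graph give cube sections. The spanning trees of the complete graph on $N\ge4$ vertices do not, and neither do its perfect matchings for even $N\ge6$. The six $2$-subsets of $\{1,2,3,4\}$ give a cube section, but any five of them do not. By Theorem~\ref{th:dichotomy}, deleting that one action raises the best regret of a diagonal Hessian from $O(\sqrt{n\log n})$ to $\Theta(n^{2/3})$.
\end{example}

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
Class of potentials & Full Info, Semi-Bandit & Bandit\\
\hline
diagonal, $K$ a cube section & $O(\sqrt n)$ & $O(\sqrt{n\log n})$\\
\hline
diagonal, any other $K$ & $O(\sqrt n)$ & $\boldsymbol{\Theta(n^{2/3})}$\\
\hline
expanded, of size $<\xc(K)$ & size $d$ suffices & $\boldsymbol{\Omega(n^{2/3})}$\\
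\hline
the same for all $\cS$, $n\le2^d$ & $O(d\sqrt n)$ & $\boldsymbol{\ge n^{2/3}/\poly(d)}$
\end{tabular}
\caption{Regret of \cleb\ for the best potential in each class. Here $\xc(K)$ is the extension complexity of $K$. Bold entries are new.}
\label{table:1}
\end{table}

The general result is Theorem~\ref{th:main}. It leads to the following conclusions, which are summarized in Table~\ref{table:1}.
\begin{itemize}
\item Diagonal Hessians obey a dichotomy (Theorem~\ref{th:dichotomy}). On every cube section they give regret $m\sqrt{dn\log|\cS|}$ up to logarithmic factors. On every other set the best exponent is $2/3$, even if each coordinate has its own potential, tuned to the horizon, and even if actions are sampled in the best possible way.
\item Auxiliary variables restore the exponent $1/2$ exactly when there are enough of them to describe $K$ by a linear program (Theorem~\ref{th:xc}). Polynomially many are enough for spanning trees. Perfect matchings need exponentially many.
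\item Giving up diagonality is not enough: the potential must depend on the action set (Theorem~\ref{th:universal}). We exhibit $2^{\Omega(d)}$ sets, each with fewer than $d$ actions, such that any one potential has regret $\poly(d)\sqrt n$ on only $\poly(d)$ of them.
\end{itemize}

These lower bounds concern mirror descent, not all forecasters. They use adaptive adversaries, and the potential may depend on $n$ but does not change during the game. We have not optimized the polynomial factors. Dividing the losses by $m$ transfers each lower bound, divided by $m$, to the $L_2$ assumption $\ell_t^Tv\le1$ of \cite{ABL11}.

\paragraph{Notation.}
Let $L$ be the linear space parallel to $\Aff(\cS)$. The all-ones vector $\one$ is orthogonal to $L$. Gradients and loss estimates matter only through their action on $L$, and we identify them with their projections on $L$. Norms are Euclidean. Closed balls $B(u,h)$ are taken in $\Aff(\cS)$, and interiors are relative. The diameter of $K$ is at most $\sqrt d$.

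\section{Bandit learning with Bregman projections}\label{sec:general}

A {\em potential} is a convex, continuously differentiable function $F$ on an open convex subset $\cD$ of $\Aff(\cS)$. Its Bregman divergence is $D_F(x,w)=F(x)-F(w)-\nabla F(w)^T(x-w)$. Figure~\ref{fig:cleb} describes the forecasters we study. We assume that the minimum in step (c) is attained, as it is for Legendre functions. The projected version is the strategy of \cite{ABL11}, with optional forced exploration at rate $\gamma$. The lazy version is Follow the Regularized Leader. We call both \cleb.

\begin{figure}[t]
\noindent\framebox[\columnwidth]{\begin{minipage}{0.94\columnwidth}\small
Parameters: a potential $F$; a point $w_1\in K\cap\cD$; a rate $\gamma\in[0,1]$; a point $\bar v\in K$.

\medskip
Let $\theta_1=\nabla F(w_1)$. For $t=1,\dots,n$:
\begin{itemize}
\item[(a)] As a function of the past actions and observations, choose a distribution $p_t$ on $\cS$ with mean $x_t=(1-\gamma)w_t+\gamma\bar v$, and a measurable map $\varphi_t:\cS\times\R\to L$.
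\item[(b)] Play $V_t\sim p_t$ and form the estimate $\tl_t=\varphi_t(V_t,\ell_t^TV_t)$.
\item[(c)] Let $w_{t+1}\in\argmin_{w\in K\cap\cD}\big\{F(w)-(\theta_t-\tl_t)^Tw\big\}$, with ties broken by a fixed rule.
\item[(d)] Let $\theta_{t+1}=\nabla F(w_{t+1})$ (projected version) or $\theta_{t+1}=\theta_t-\tl_t$ (lazy version).
\end{itemize}
\end{minipage}}
\caption{\cleb\ in the bandit game.}\label{fig:cleb}
\end{figure}

Let $\nu_t=\theta_{t+1}-\theta_t+\tl_t$. In both versions, the optimality condition of step (c) gives
\begin{equation}\label{eq:opt}
\nu_t^T(x-w_{t+1})\ge0\quad\text{and}\quad(\nabla F(w_t)-\theta_t)^T(x-w_t)\ge0\qquad\text{for all }x\in K.
\end{equation}
In particular $\theta_t=\nabla F(w_t)$ when $w_t\in\Int(K)$. For $x\in K\cap\cD$, put $D_t(x)=F(x)-F(w_t)-\theta_t^T(x-w_t)$. By \eqref{eq:opt} we have $D_t(x)\ge D_F(x,w_t)\ge0$ and
$$D_{t+1}(x)-D_t(x)=-D_t(w_{t+1})+(\tl_t-\nu_t)^T(x-w_{t+1})\le\sqrt d\,\|\tl_t\|.$$
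Since $D_i(w_i)=0$, this yields
\begin{equation}\label{eq:speed}
D_F(w_i,w_j)\le\sqrt d\sum_{i\le t<j}\|\tl_t\|\qquad\text{for }i\le j.
\end{equation}

The {\em standard estimate} is $\tl_t=P_t^+V_tV_t^T\ell_t$, where $P_t=\E_{V\sim p_t}VV^T$ and $P_t^+$ is its pseudo-inverse \citep{DHK08,ABL11,CL12}. Our argument covers a wider class, defined next. Some restriction is necessary, since arbitrary maps $\varphi_t$ could move $w_t$ at will.

\begin{definition}\label{def:regular}
Let $x_0$ be a point of a facet $\cF$ of $K$. Let $a\in L$ be the inward unit normal of $\cF$, and let $s(x)=a^T(x-x_0)$. For $\kappa\ge\max(d,100)$, the forecaster is $\kappa$-regular at $x_0$ if the following hold.
\begin{itemize}
\item[(i)] $K\cap B(x_0,1/\kappa)=\{x\in B(x_0,1/\kappa):s(x)\ge0\}$, and $s(v)\ge1/\kappa$ for all $v\in\cS\setminus\cF$.
\item[(ii)] In every round, $\E_{V\sim p_t}\|\varphi_t(V,\ell^TV)\|\le\kappa$ for all $\ell\in[0,1]^d$.
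\item[(iii)] In every round with $x_t\in B(x_0,1/\kappa)$ and $s(x_t)>0$, and for all $\ell\in[0,1]^d$, the vector $\varphi_t(V,\ell^TV)$ with $V\sim p_t$ has norm at most $\kappa/s(x_t)$ almost surely, and its mean is the projection of $\ell$ on $L$.
\end{itemize}
\end{definition}

Regularity is preserved when $\kappa$ increases. Call a point of a facet {\em generic} if it lies on no hyperplane of $\Aff(\cS)$ spanned by actions, other than the hyperplane of that facet. Generic points are dense in the boundary of $K$. The following lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:standard}
For every generic $x_0$ there is a $\kappa$, depending only on $\cS$ and $x_0$, such that \cleb\ with the standard estimate is $\kappa$-regular at $x_0$, whatever its parameters and its distributions $p_t$.
\end{lemma}

We measure the curvature of $F$ at scale $h$ by $\osc(u,h)/h$, where
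$$\osc(u,h)=\max_{x\in B(u,h)}\|\nabla F(x)-\nabla F(u)\|.$$

\begin{theorem}\label{th:main}
Suppose that \cleb\ is $\kappa$-regular at $x_0$ and that $\oR_n\le R$ against every adversary.
\begin{itemize}
\item[(a)] If $B(u,5h)\subset K$, $h\le1$ and $R\le nh^2/\kappa^2$, then $B(u,h)\subset\cD$ and
$$\osc(u,h)\le\kappa^4R/h^3 .$$
\item[(b)] Let $h=\kappa^5R/n$. If $\|u-x_0\|\le1/(4\kappa)$ and $s(u)\ge4h$, then $B(u,h)\subset\cD$ and
$$\osc(u,h)\ge\frac1{512\,\kappa\,s(u)} .$$
\end{itemize}
\end{theorem}

When $R$ is of order $\sqrt n$, part (b) asks for curvature of order $\sqrt n/\delta$ at distance $\delta$ from the facet. This is the curvature of $\sqrt n\,\delta\log\delta$. In this sense the potential must be at least as singular as the entropy at every facet.

The proof starts from the fact that an adversary can hold a forecaster with small regret near any point. The idea is familiar from the link between regret and approachability \citep{ABH11}. For $u\in K$ and $0<\eps\le1/4$, we say that the adversary {\em steers to $u$ with strength $\eps$} when it plays
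$$\ell_t=\xi_t\one+\eps g_t,\qquad g_t=\frac{x_t-u}{\|x_t-u\|}\quad(g_t=0\text{ if }x_t=u),$$
where the $\xi_t$ are independent and uniform on $[1/4,3/4]$. This is allowed, since $x_t$ is determined by the past.

\begin{lemma}\label{lem:steer}
Suppose that $\oR_n\le R$ against every adversary. Let $\tau\le n+1$ be a random time such that $\{\tau\le t\}$ is determined before round $t$. If the adversary steers to $u$ with strength $\eps$ from round $\tau$ on, then
\begin{equation}\label{eq:steer}
\E\sum_{t=\tau}^n\|w_t-u\|\le\frac{2R+d\,\E(\tau-1)}{\eps}.
\end{equation}
Moreover $R\ge1/6$, we always have $\|x_t-w_t\|\le4R/n$, and $\cD$ contains the center of every ball in $K$ of radius larger than $8R/n$.
\end{lemma}

\begin{proof}
As $u\in K$, we have $R\ge\E\sum_t\ell_t^T(x_t-u)$. The terms with $t<\tau$ are at least $-d$, and the others equal $\eps\|x_t-u\|$. Hence
\begin{equation}\label{eq:steerx}
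\eps\,\E\sum_{t=\tau}^n\|x_t-u\|\le R+d\,\E(\tau-1).
\end{equation}
We apply this twice with $\tau=1$ and $\eps=1/4$. If $u$ is the action farthest from $x_1$, then $\|x_1-u\|\ge1/\sqrt2$, so $R\ge1/6$. If $u$ is the action farthest from $\bar v$, then $\|x_t-\bar v\|\le(1-\gamma)\|u-\bar v\|$, so $\|x_t-u\|\ge\gamma\|u-\bar v\|$. It follows that $\gamma\|w-\bar v\|\le4R/n$ for all $w\in K$. This bounds $\|x_t-w_t\|$, and \eqref{eq:steer} follows from \eqref{eq:steerx}.

By \eqref{eq:steer}, every point of $K$ is within $8R/n$ of $\cD$. Suppose that $B(x,h)\subset K$ and $x\notin\cD$. Separating $x$ from $\cD$ gives a point of this ball at distance at least $h$ from $\cD$, so $h\le8R/n$.
\end{proof}

\begin{proof}{\bf of Theorem~\ref{th:main}.}
In both parts $B(u,4h)\subset K$ and $h>8R/n$, so $B(u,h)\subset\cD$ by Lemma~\ref{lem:steer}.

\medskip\noindent{\em Part (a).}
Let $\Lambda=\osc(u,h)$. Choose $x\in B(u,h)$ and a unit vector $e\in L$ with $\nabla F(x)-\nabla F(u)=\Lambda e$. Put $u_1=u+5he$, $u_2=u-5he$ and $G=D_F(\cdot,u)\ge0$.

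Let $y_i\in B(u_i,h)\cap\cD$ for $i=1,2$. Their midpoint $\bar y$ lies in $B(u,h)$, so $G(\bar y)\le\Lambda h$. Convexity at $x$ gives $G(y_1)\ge\Lambda e^T(y_1-x)\ge3\Lambda h$. Convexity at $y_2$ gives $\nabla G(y_2)^T(y_1-y_2)\le2(G(\bar y)-G(y_2))$. Therefore
\begin{equation}\label{eq:far}
D_F(y_1,y_2)=D_G(y_1,y_2)\ge G(y_1)+G(y_2)-2G(\bar y)\ge\Lambda h .
\end{equation}

Let $\tau_1$ be the first round with $w_t\in B(u_1,h)$, and let $\tau_2$ be the first later round with $w_t\in B(u_2,h)$. Each is $n+1$ if there is no such round. The adversary steers to $u_1$ before $\tau_1$ and to $u_2$ from $\tau_1$ on, with strength $1/4$. The law of $\tau_1$ is the same as if it steered to $u_1$ throughout. So \eqref{eq:steer} gives
$$\E(\tau_1-1)\le\frac{8R}h,\qquad\E(\tau_2-\tau_1)\le\frac4h\Big(2R+\frac{8dR}h\Big)\le\frac{40dR}{h^2}.$$
Thus $\P(\tau_2=n+1)\le48dR/(nh^2)\le1/2$. By \eqref{eq:far}, \eqref{eq:speed} and (ii),
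$$\frac{\Lambda h}2\le\sqrt d\,\E\sum_{\tau_1\le t<\tau_2}\|\tl_t\|\le\sqrt d\,\kappa\,\frac{40dR}{h^2},$$
and so $\Lambda\le\kappa^4R/h^3$.

\medskip\noindent{\em Part (b), first step: definitions.}
Let $\delta=s(u)$ and $\Lambda=1/(512\kappa\delta)$, and suppose that $\osc(u,h)<\Lambda$. The adversary steers to $u$ throughout, with strength $\eps=1/256$. Put
$$X_t=a^T(\theta_t-\nabla F(u)),\qquad Z_t=-a^T\tl_t .$$
Call round $t$ {\em good} if $\|w_t-u\|\le h$, and {\em far} if $\|w_t-u\|>1/(2\kappa)$. By \eqref{eq:steer}, the expected number of rounds that are not good is at most $512R/h$. The expected number of far rounds is at most $1024\kappa R$.

If round $t+1$ is not far, then $w_{t+1}+a/(4\kappa)\in K$ by (i). Then \eqref{eq:opt} gives $a^T\nu_t\ge0$, that is,
\begin{equation}\label{eq:reflect}
X_{t+1}\ge X_t+Z_t .
\end{equation}
In a good round $w_t\in\Int(K)$, so $|X_t|\le\Lambda$. Also $\|x_t-u\|\le2h\le\delta/2$. Write $\E_t$ and $\P_t$ for conditioning on the past. From (i), (iii) and Markov's inequality for $s(V_t)$, in a good round,
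\begin{equation}\label{eq:good}
|\E_tZ_t|\le\eps,\qquad|Z_t|\le2\kappa/\delta,\qquad\P_t(V_t\notin\cF)\le2\kappa\delta .
\end{equation}

\medskip\noindent{\em Second step: an unbiased estimate makes large jumps.}
Fix a good round. Let $\ell(\xi)=\xi\one+\eps g_t$ and $z(v,\xi)=a^T\varphi_t(v,\ell(\xi)^Tv)$. The vector $b=a-(a^Tx_0/m)\one$ satisfies $\|b\|_\infty\le2$, $a^Tb=1$, and $b^Tv=s(v)\in[0,2m]$ for $v\in\cS$. For $\xi\in[3/8,5/8]$, both $\ell(\xi)$ and $\ell(\xi)+b/16$ belong to $[0,1]^d$. Unbiasedness at these two loss vectors gives
$$\sum_{v\in\cS\setminus\cF}p_t(v)\Big[z\Big(v,\xi+\frac{s(v)}{16m}\Big)-z(v,\xi)\Big]=\frac1{16}.$$
Integrate over $\xi\in[3/8,5/8]$. The second arguments of $z$ stay in $[1/4,3/4]$, where $\xi_t$ has density $2$. We obtain $\E_t\big[|Z_t|\IND_{V_t\notin\cF}\big]\ge1/64$. With \eqref{eq:good}, this gives
\begin{equation}\label{eq:jump}
\E_t(|Z_t|-2\Lambda)_+\ge\frac1{64}-4\Lambda\kappa\delta=\frac1{128}.
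\end{equation}

\medskip\noindent{\em Third step: a bounded quantity that keeps growing.}
Let $\psi(x)=(x-\Lambda)_++(x+\Lambda)_+$. For $|x|\le\Lambda$ and any real $z$,
$$\psi(x+z)-\psi(x)=z+(|x+z|-\Lambda)_+\ge z+(|z|-2\Lambda)_+ .$$
Let $H=3\kappa/\delta$ and $\Psi(x)=\psi(\min(x,H))$. This function is nondecreasing and $2$-Lipschitz, with values in $[0,2H]$.

In a good round $X_t$ and $X_t+Z_t$ are at most $H$. Hence \eqref{eq:good} and \eqref{eq:jump} give $\E_t\Psi(X_t+Z_t)-\Psi(X_t)\ge1/256$. In any other round this difference is at least $-2\kappa$, by (ii). By \eqref{eq:reflect}, $\Psi(X_{t+1})\ge\Psi(X_t+Z_t)$ unless round $t+1$ is far, in which case we lose at most $2H$. Summing over $t<n$,
$$2H\ge\frac{n-1}{256}-3\kappa\,\frac{512R}h-2H\cdot1024\kappa R .$$
Now $2H\le3\kappa/(2h)$, $R\ge1/6$ and $\kappa\ge100$. Also $n\ge2$, because $h\le1$. It follows that $n/512\le1600\kappa^2R/h$. Then $h<\kappa^5R/n$, a contradiction.
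\end{proof}

\section{Different classes of potentials}\label{sec:classes}

\subsection{Diagonal potentials and ridge sums}

A potential is {\em diagonal} if $F(w)=\sum_{i=1}^df_i(w_i)$, where each $f_i$ is convex and continuously differentiable on an open interval. The forecasters {\sc linexp}, {\sc linpoly} and {\sc lininf} of \cite{ABL11} use such potentials, and so does projected gradient descent. More generally, a {\em ridge sum} is a potential of the form
\begin{equation}\label{eq:ridge}
F(w)=\sum_{j=1}^Mf_j(b_j^Tw),
\end{equation}
with functions $f_j$ as above and unit vectors $b_j\in L$. Up to an additive constant, a diagonal potential is a ridge sum whose directions are the normalized nonzero projections of the coordinate vectors on $L$.

\subsection{Expanded potentials}

One may also use a diagonal Hessian in a larger space. Let $\cA$ be an affine subspace of $\R^M$ that meets $(0,\infty)^M$, and suppose that $Q=\cA\cap[0,\infty)^M$ is bounded. Let $\pi$ be an affine map from $\cA$ onto $\Aff(\cS)$. Let $f_1,\dots,f_M$ be twice continuously differentiable on $(0,\infty)$, with $f_j''>0$ and $f_j'(0+)=-\infty$. We call
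\begin{equation}\label{eq:expanded}
F_0(w)=\min\Big\{\sum_{j=1}^Mf_j(y_j):y\in\Int(Q),\ \pi(y)=w\Big\},\qquad w\in\cD=\Int(\pi(Q)),
\end{equation}
an {\em expanded potential of size $M$}. The minimum is attained because of the infinite slopes. By the implicit function theorem, $F_0$ is twice continuously differentiable, and it is strictly convex. The forecaster uses $F=F_0/\eta$ for a learning rate $\eta>0$.

We do not require $\pi(Q)=K$, since step (c) already keeps $w_t$ in $K$. For instance, {\sc linexp} has size at most $d$ on any set. At the other extreme, exponential weights on all actions ({\sc exp2}) has size $|\cS|$, with $Q$ the simplex of distributions on $\cS$.

The {\em extension complexity} $\xc(K)$ is the least number of facets of a polytope that has $K$ as an affine image \citep{Yan91}. Passing to slack variables shows that it is also the least $M$ for which $\pi(Q)=K$ is possible.

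\section{Upper Bounds}\label{sec:upper}

Both results of this section use the standard estimate. Their proofs are in Appendix~\ref{app:upper}.

\begin{theorem}[logarithmic potential]\label{th:log}
Suppose that $\pi(Q)=K$, and take $f_j=-\log$ in \eqref{eq:expanded}. If $n\ge2$ and $n\ge3dM\log n$, there are parameters and distributions $p_t$ for which
$$\oR_n\le12\,m\sqrt{Mn\log|\cS|\,\log(24M)\,\log n}+2mdM\log n .$$
\end{theorem}

The use of this potential and the rate $\sqrt{n\log n}$ are due to \cite{AHR08}. What we add is a choice of $p_t$ that improves the dependence on the dimension.

For a cube section, take $y=(w_i,1-w_i)_i$, where $i$ ranges over the coordinates that are not constant on $\cS$. The potential is then diagonal and $M\le2d$. Since $\log|\cS|\le m\log d$, the leading term is at most $m^{3/2}\sqrt{dn}$ up to logarithmic factors. This matches the lower bound that \cite{CHK17} proved for products of simplices, which are cube sections.

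The next bound is of the kind stated for {\sc linexp} by \cite{ABL11}. We include it for completeness.

\begin{theorem}[quadratic potential]\label{th:quad}
For every $\cS$, suitably tuned \cleb\ with $F(w)=\|w\|^2/(2\eta)$ has $\oR_n\le Cn^{2/3}$, where $C$ depends only on $\cS$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We begin with ridge sums. To beat $n^{2/3}$, a ridge sum needs a term in the normal direction of every facet. Suprema below are over all adversaries.

\begin{theorem}\label{th:ridge}
Let $F$ be a ridge sum \eqref{eq:ridge}, and let \cleb\ be $\kappa$-regular at $x_0$. If $1-(a^Tb_j)^2\ge\kappa^{-2}$ for all $j$, then
$$\sup\oR_n\ge\frac{n^{2/3}}{\kappa^{10}M^{1/3}} .$$
\end{theorem}

\begin{proof}
Let $R=\sup\oR_n$. We may assume that $R\le n/\kappa^{10}$. Put $h=\kappa^5R/n\le\kappa^{-5}$, $h_0=1/(10\kappa^2)$ and $z_j=b_j^Tx_0$.

We first bound the increase of each $f_j'$ by moving into $K$ along a level set of $b_j$. Let $e_j$ be the normalized component of $a$ orthogonal to $b_j$, and let $u_j=x_0+e_j/(2\kappa)$. Then $b_j^Tu_j=z_j$ and $s(u_j)\ge5h_0$, so $B(u_j,5h_0)\subset K$. Each term of \eqref{eq:ridge} is convex along the line through $u_j$ with direction $b_j$. Therefore Theorem~\ref{th:main}(a) gives
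\begin{equation}\label{eq:incr}
f_j'(z_j+h_0)-f_j'(z_j-h_0)\le2\,\osc(u_j,h_0)\le2\kappa^4R/h_0^3 .
\end{equation}

Now let $u=x_0+4ha+U$, where $U$ is uniform on a centered cube of side $h_0/(2\sqrt d)$ in $L\cap a^\perp$. Then $\|u-x_0\|\le h_0-h$. Each $b_j$ has a component of size at least $1/(\kappa\sqrt d)$ along some axis of the cube. So $b_j^Tu$ has a density bounded by $2\kappa^2/h_0$. We have
$$\osc(u,h)\le\sum_{j=1}^M\big[f_j'(b_j^Tu+h)-f_j'(b_j^Tu-h)\big].$$
The integral of $f_j'(z+h)-f_j'(z-h)$ over $|z-z_j|\le h_0-h$ is at most $2h$ times the left-hand side of \eqref{eq:incr}. Together with Theorem~\ref{th:main}(b), this gives
$$\frac1{2048\kappa h}\le\E\,\osc(u,h)\le M\cdot\frac{2\kappa^2}{h_0}\cdot2h\cdot\frac{2\kappa^4R}{h_0^3}\le8M\kappa^{16}hR .$$
Hence $1\le M\kappa^{20}h^2R=M\kappa^{30}R^3/n^2$.
\end{proof}

We can now answer the question raised by \cite{ABL11}.

\begin{theorem}\label{th:dichotomy}
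Let $R_n^{\rm diag}(\cS)$ be the infimum of $\sup\oR_n$ over all instances of \cleb\ with a diagonal potential and the standard estimate. If $K$ is a cube section, then for all large enough $n$,
$$R_n^{\rm diag}(\cS)\le Cm\sqrt{dn\log|\cS|\,\log d\,\log n}$$
with a universal constant $C$. Otherwise $R_n^{\rm diag}(\cS)=\Theta(n^{2/3})$, with constants depending only on $\cS$.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{th:log} and~\ref{th:quad}. Suppose that the projection of the $i$th coordinate vector on $L$ is nonzero and normal to a facet. Then the $i$th coordinate is constant on that facet and not on $K$. The constant is $0$ or $1$, so the facet is defined by $w_i\ge0$ or by $w_i\le1$. If all facets are of this kind, $K$ is a cube section.

Otherwise, take a generic point $x_0$ of a facet that is not of this kind. By Lemma~\ref{lem:standard}, the hypotheses of Theorem~\ref{th:ridge} hold with $M\le d$ and a $\kappa$ that depends only on $\cS$ and $x_0$.
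\end{proof}

We turn to potentials that depend on the horizon only through the learning rate.

\begin{theorem}\label{th:holder}
Let $F_0$ be a strictly convex potential and let $0<\alpha\le1$. Suppose that $\nabla F_0$ is $\alpha$-H\"older on the part of $K\cap\cD$ in some neighborhood of a boundary point of $K$. Then there is a $c>0$, depending only on $\cS$, $F_0$ and $\alpha$, such that every \cleb\ with potential $F_0/\eta$ and the standard estimate has
$$\sup\oR_n\ge c\,n^{\frac{1+\alpha}{2+\alpha}} .$$
\end{theorem}

\begin{proof}
Choose a generic $x_0$ in the neighborhood, $\kappa$ as in Lemma~\ref{lem:standard}, and a ball $B(u_0,5h_0)\subset K$ with $0<h_0\le1$. Let $R=\sup\oR_n$. We may assume that $R/n$ is below a small constant. By strict convexity, $\osc(u_0,h_0)$ is a positive constant times $1/\eta$. So Theorem~\ref{th:main}(a) gives $1/\eta=O(R)$. Theorem~\ref{th:main}(b) at $u=x_0+4ha$ gives $1/h=O(h^\alpha/\eta)$. Hence $1=O\big((R/n)^{1+\alpha}R\big)$.
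\end{proof}

\begin{theorem}\label{th:xc}
Consider the expanded potentials $F_0$ for which \cleb, with potential $F_0/\eta$ and the standard estimate, can be tuned for each $n$ so that $\sup\oR_n=o(n^{2/3})$. Their least size is $\xc(K)$. Every expanded potential of smaller size has regret $\Omega(n^{2/3})$, whatever the tuning.
\end{theorem}

\begin{proof}
Size $\xc(K)$ suffices by Theorem~\ref{th:log}. If $M<\xc(K)$, then $\pi(Q)\ne K$. If $K\not\subset\pi(Q)$, some point of $K$ is at positive distance from $\cD$, and \eqref{eq:steer} shows that the regret is linear in $n$.

If $K\subsetneq\pi(Q)$, join an interior point of $K$ to a point of $\cD\setminus K$. The segment lies in $\cD$ and crosses the boundary of $K$. Near the crossing point $\nabla F_0$ is Lipschitz, so Theorem~\ref{th:holder} applies with $\alpha=1$.
\end{proof}

In the complete graph on $N$ vertices, $\xc(K)=O(N^3)$ for spanning trees \citep{Mar91}, while $\xc(K)=2^{\Omega(N)}$ for perfect matchings \citep{Rot17}. Thus for perfect matchings an exponential expansion, such as that of {\sc exp2}, cannot be avoided within this class.

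The last theorem puts no restriction on the Hessian. Let $k\ge4$, $N=2^k$, $r=N-1$ and $d=2r$. Index the coordinates of $\R^r$ by the nonzero vectors $i\in\mathbb F_2^k$, and let $I$ be the set of the $k$ unit vectors of $\mathbb F_2^k$. Put $\iota(y)=\frac12(\one+y,\one-y)\in\R^d$. For each $\sigma\in\{-1,1\}^r$ that equals $1$ on $I$, define
$$\cS_\sigma=\{\iota(\chi_z):z\in\mathbb F_2^k\},\qquad\chi_z=\big(\sigma_i(-1)^{i\cdot z}\big)_i .$$
These $2^{r-k}$ sets are the vertex sets of simplices, all with the same affine hull and with $m=r$. Each defines an $N$-armed bandit game, so its minimax regret is $O(d^{3/2}\sqrt n)$.

\begin{theorem}\label{th:universal}
Let $F$ be any potential, possibly depending on $n$, and let $R\le n^{2/3}/d^{45}$. Say that $F$ serves $\cS_\sigma$ if some instance of \cleb\ on $\cS_\sigma$, with a potential $F/\eta_\sigma$ and the standard estimate, has $\sup\oR_n\le R$. Then $F$ serves at most $1+d^{90}R^2/n$ of the sets $\cS_\sigma$.

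In particular, if $n\le2^d$, there is a set $\cS_\sigma$ on which every tuning has $\sup\oR_n>n^{2/3}/d^{45}$.
\end{theorem}

\begin{proof}
The second claim follows from the first, since $1+n^{1/3}\le1+2^{2r/3}<2^{r-k}$. Let $\kappa=d^3$ and $h=\kappa^5R/n\le\kappa^{-10}$. By Lemma~\ref{lem:hadamard} (see Appendix~\ref{app:tech}), all the forecasters are $\kappa$-regular at a common point $x_0$, with normals $a_\sigma=(\sigma,-\sigma)/\sqrt d$. Write $s_\sigma(x)=a_\sigma^T(x-x_0)$.

\medskip\noindent{\em First step: a box inside one simplex.}
Among the served sets, let $\cS_{\sigma^0}$ have the smallest learning rate. Rescale $F$ so that this rate is $1$. From now on $\osc$ refers to $F$.

Fix a coordinate $i\notin I$, and let $T$ be the set of served $\sigma$ with $\sigma_i\ne\sigma^0_i$. There are fewer than $\kappa$ coordinates, so it suffices to prove that
\begin{equation}\label{eq:goal}
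|T|\le\kappa^{24}hR=\kappa^{29}R^2/n .
\end{equation}
Let $g\in\R^r$ have entry $\sigma^0_i$ at $i$, entry $-1$ at one coordinate of $I$, and zeros elsewhere. The unit vector $e_1=(g,-g)/2$ satisfies $a_{\sigma^0}^Te_1=0$, and $a_\sigma^Te_1=-2/\sqrt d$ for all $\sigma\in T$. Complete it to an orthonormal basis $e_1,\dots,e_r$ of $L$. Let
$$u=x_0+\kappa^{-3}a_{\sigma^0}+\sum_{j=1}^rU_je_j ,$$
where the $U_j$ are independent and uniform on $[-l_j,l_j]$, with $l_1=\kappa^{-2}$ and $l_j=h_0:=\kappa^{-4}$ for $j\ge2$. Every value of $u$ has $\|u-x_0\|\le2\kappa^{-2}$ and $s_{\sigma^0}(u)\ge\kappa^{-3}/2$. So $B(u,5h_0)\subset\Conv(\cS_{\sigma^0})$, and Theorem~\ref{th:main}(a) gives
\begin{equation}\label{eq:box}
\osc(u,h_0)\le\kappa^{16}R .
\end{equation}

\medskip\noindent{\em Second step: the average curvature in the box is small.}
Let $q=2\sqrt r\,h\le h_0$ and $\Delta_j=F(u+qe_j)+F(u-qe_j)-2F(u)\ge0$. Take $x\in B(u,h)$ and $\zeta=\nabla F(x)-\nabla F(u)$. For some $j$ and some sign we have $\pm\zeta^Te_j\ge\|\zeta\|/\sqrt r$, and then
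$$\Delta_j\ge D_F(u\pm qe_j,u)\ge\zeta^T(u\pm qe_j-x)\ge h\|\zeta\| .$$
Thus $h\,\osc(u,h)\le\sum_j\Delta_j$.

Fix all variables except $U_j$, so that $u$ ranges over a segment of length $2l_j$. Extend the segment by $h_0$ at both ends. The result is covered by $2l_j/h_0$ balls of radius $h_0$ centered in the box. By \eqref{eq:box}, the derivative of $F$ along it increases by at most $4(l_j/h_0)\kappa^{16}R$. The integral of $\Delta_j$ over $U_j\in[-l_j,l_j]$ is at most $q^2$ times this increase. So $\E\Delta_j\le2q^2\kappa^{20}R$, and
\begin{equation}\label{eq:avg}
\E\big[h\,\osc(u,h)\big]\le8r^2\kappa^{20}h^2R\le\kappa^{21}h^2R .
\end{equation}

\medskip\noindent{\em Third step: each served set needs its own layer.}
For $\sigma\in T$, let $\cE_\sigma$ be the event $\{4h\le s_\sigma(u)\le5h\}$. Since $\eta_\sigma\ge1$, Theorem~\ref{th:main}(b) shows that on this event
$$h\,\osc(u,h)\ge\frac1{2560\kappa}\ge2\kappa^{-3}.$$
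Given $U_2,\dots,U_r$, the variable $s_\sigma(u)$ is uniform on an interval of length $4\kappa^{-2}/\sqrt d$ whose center is within $2\kappa^{-3}$ of zero. So the conditional probability of $\cE_\sigma$ lies between $h$ and $\kappa^3h$.

For distinct $\sigma,\sigma'\in T$, the vector $a_\sigma-a_{\sigma'}$ is orthogonal to $e_1$ and has a component of size at least $4/d$ along another $e_j$. Hence the event $|s_\sigma(u)-s_{\sigma'}(u)|\le h$ does not involve $U_1$ and has probability at most $\kappa^5h$. It follows that $\P(\cE_\sigma\cap\cE_{\sigma'})\le\kappa^8h^2$.

Let $J_0=\lfloor1/(\kappa^8h)\rfloor$ and $J=\min(|T|,J_0)$. By Bonferroni's inequality, the union of $J$ of these events has probability at least $Jh/2$. Comparing with \eqref{eq:avg} gives $J\le\kappa^{24}hR$. Finally, $R\le n^{2/3}/\kappa^{15}$ implies $\kappa^{24}hR<1/(2\kappa^8h)\le J_0$. So $J=|T|$, which proves \eqref{eq:goal}.
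\end{proof}

\appendix

\section{Proofs of Theorems in Section~\ref{sec:upper}}\label{app:upper}

\subsection*{Proof of Theorem~\ref{th:log}}

Let $\lambda=\sqrt{2\log(24M)}$, and set
$$\eta=\frac1{4m\lambda}\sqrt{\frac{M\log n}{n\log|\cS|}},\qquad\gamma=16\eta^2\lambda^2m^2d=\frac{dM\log n}{n\log|\cS|}\le\frac12 .$$
Let $\Phi(y)=-\sum_j\log y_j$, and let $y_t$ minimize $\Phi(y)+\eta\sum_{i<t}\tl_i^T\pi(y)$ over $\Int(Q)$. Since $\cD=\Int(K)$, both versions of \cleb\ started at $\pi(y_1)$ have $w_t=\pi(y_t)$.

\medskip\noindent{\em First step: the distribution.}
Give the linear space parallel to $\cA$ the norm $\|z\|_t^2=\sum_jz_j^2/y_{t,j}^2$. Let $G$ be a standard Gaussian vector of this Euclidean space. Each $G_j/y_{t,j}$ has variance at most $1$, so the event $\cE=\{\max_j|G_j|/y_{t,j}\le\lambda\}$ fails with probability at most $1/12$. The point $Y=y_t+G\IND_{\cE}/\lambda$ lies in $Q$. Draw $V\in\cS$ with $\E[V\,|\,G]=\pi(Y)$. By symmetry $\E V=w_t$. Let $C$ be the covariance of $V$ on $L$.

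Use orthonormal coordinates for $\|\cdot\|_t$. Let $\Pi$ be the linear part of $\pi$, and put $\Sigma=\Pi\Pi^T$ and $\Gamma=\E[GG^T\IND_{\cE}]$. The Cauchy--Schwarz inequality gives $\Gamma\succeq\mathrm{Id}/2$. Hence
\begin{equation}\label{eq:cov}
C\succeq\Pi\Gamma\Pi^T/\lambda^2\succeq\Sigma/(2\lambda^2).
\end{equation}
The best linear predictor of $G$ from $V$ is $\Gamma\Pi^TC^{-1}(V-w_t)/\lambda$. Its second moment is at least $\Tr(\Sigma C^{-1})/(4\lambda^2)$, and at most $\E\|\E[G\,|\,V]\|^2$.

For any event $A$, Jensen's inequality gives $\exp(z^T\E[G\,|\,A])\le e^{\|z\|^2/2}/\P(A)$ for all $z$. So $\|\E[G\,|\,A]\|^2\le2\log(1/\P(A))$. Averaging over the events $\{V=v\}$, we obtain
\begin{equation}\label{eq:trace}
\Tr(\Sigma C^{-1})\le8\lambda^2\log|\cS| .
\end{equation}

By \cite{KW60}, there is a distribution $\mu$ on $\cS$, with support spanning the same space as $\cS$, such that $v^T(\E_\mu VV^T)^+v\le d$ for all $v\in\cS$. Let $p_t$ be the mixture of the law of $V$, with weight $1-\gamma$, and of $\mu$, with weight $\gamma$. Its covariance $C_t$ satisfies $C_t\succeq C/2$.

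\medskip\noindent{\em Second step: the estimate.}
All actions have the same weight, so the linear functions on $\cS$ are exactly the affine ones. Writing the reproducing kernel of this subspace of $L^2(p_t)$ in two ways gives
$$v^TP_t^+v'=1+(v-x_t)^TC_t^{-1}(v'-x_t)\qquad\text{for }v,v'\in\cS.$$
So on $L$ the standard estimate is $\tl_t=(\ell_t^TV_t)\,C_t^{-1}(V_t-x_t)$. It is unbiased, and $(V_t-x_t)^TC_t^{-1}(V_t-x_t)\le d/\gamma$. By \eqref{eq:cov} and \eqref{eq:trace},
$$\tl_t^T\Sigma\tl_t\le\frac{4\lambda^2m^2d}\gamma=\frac1{4\eta^2},\qquad\E_t\,\tl_t^T\Sigma\tl_t\le m^2\,\Tr(\Sigma C_t^{-1})\le16m^2\lambda^2\log|\cS| .$$

\medskip\noindent{\em Third step: the regret.}
Extend the functional $z\mapsto\tl_t^T\Pi z$ to $\R^M$ without increasing its norm. This gives $g\in\R^M$ with $\sum_jg_j^2y_{t,j}^2=\tl_t^T\Sigma\tl_t$. In particular the numbers $\beta_j=\eta g_jy_{t,j}$ lie in $[-1/2,1/2]$. For $y\in\Int(Q)$, the three-point identity gives
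\begin{align*}
\eta\,\tl_t^T(w_t-\pi(y))-D_\Phi(y,y_t)+D_\Phi(y,y_{t+1})
&=\eta g^T(y_t-y_{t+1})-D_\Phi(y_{t+1},y_t)\\
&\le\sum_j\big(\beta_j-\log(1+\beta_j)\big)\le\eta^2\,\tl_t^T\Sigma\tl_t .
\end{align*}
The first inequality comes from maximizing over $y_{t+1}\in(0,\infty)^M$.

For an action $v=\pi(y^*)$ with $y^*\in Q$, take $y=(1-1/n)y^*+y_1/n$. Then $D_\Phi(y,y_1)=\Phi(y)-\Phi(y_1)\le M\log n$. Replacing $\pi(y)$ by $v$ costs at most $m$ in total, and replacing $w_t$ by $x_t$ costs at most $\gamma mn$. Summing over $t$ and taking expectations,
$$\oR_n\le\frac{M\log n}\eta+16\eta nm^2\lambda^2\log|\cS|+\gamma mn+m .$$
The values of $\eta$ and $\gamma$ give the stated bound.

\subsection*{Proof of Theorem~\ref{th:quad}}

Mix any distribution of mean $w_t$ with the uniform distribution on $\cS$, at rate $\gamma$. The standard estimate is then unbiased, and $\E_t\|\tl_t\|^2\le m^2\,\Tr(P_t^+)\le C'/\gamma$, where $C'$ depends only on $\cS$. The usual bound for projected gradient descent gives
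$$\oR_n\le\frac d{2\eta}+\frac{\eta nC'}{2\gamma}+\gamma mn .$$
Take $\eta=n^{-2/3}$ and $\gamma=n^{-1/3}$.

\section{Technical lemmas}\label{app:tech}

\begin{proof}{\bf of Lemma~\ref{lem:standard}.}
Condition (i) holds for large $\kappa$, because $x_0$ lies on only one facet and $\cS$ is finite.

For (ii), the expectation is at most $m\sum_v\|p_t(v)P_t^+v\|$. Let $W$ be the span of the support of $p_t$. The vector $p_t(v)P_t^+v$ minimizes $\sum_{v'}p_t(v')(g^Tv'-\IND_{v'=v})^2$ over $g\in W$. A weighted least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems \citep{BT90}. Over all supports and all $v$ there are finitely many such solutions. So $\|p_t(v)P_t^+v\|$ is bounded in terms of $\cS$ alone.

For (iii), take $\kappa$ so large that every $x\in K\cap B(x_0,1/\kappa)$ is at distance at least $s(x)$ from every hyperplane spanned by actions. This is possible because $x_0$ is generic. Let
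$$U=\big\{v\in\cS:p_t(v)\ge s(x_t)/(2|\cS|\sqrt d)\big\}.$$
Then $x_t$ is within $s(x_t)/2$ of $\Conv(U)$. So $U$ lies in no such hyperplane, and it spans the same space as $\cS$. On that space $P_t\succeq c\,s(x_t)\,\mathrm{Id}$, where $c>0$ depends only on $\cS$. Hence the estimate is unbiased on $L$, and its norm is at most $m^{3/2}/(c\,s(x_t))$.
\end{proof}

\begin{lemma}\label{lem:hadamard}
Let $x_0=\iota(y_0)$, where $y_0$ equals $-1/k$ on $I$ and $0$ elsewhere. For every $\sigma$, the point $x_0$ lies on a facet of $\Conv(\cS_\sigma)$ with inward unit normal $(\sigma,-\sigma)/\sqrt d$, and \cleb\ with the standard estimate is $d^3$-regular at $x_0$.
\end{lemma}

\begin{proof}
We have $\chi_z^T\chi_z=N-1$, and $\chi_z^T\chi_{z'}=-1$ for $z\ne z'$. So the barycentric coordinates of $x=\iota(y)$ are
$$p_z(x)=\frac{1+\chi_z^Ty}N=g_z^Tx,\qquad\text{where }g_z=\frac1N\Big(\frac{\one}m+(\chi_z,-\chi_z)\Big).$$
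The vector $g_z$ has norm at most $1$, and its projection on $L$ has norm $\sqrt d/N$. We have $p_0(x_0)=0$, and $p_z(x_0)\ge2/(kN)$ for $z\ne0$. Thus $x_0$ lies on the facet $\{p_0=0\}$, which has the stated normal, and $s(x)=Np_0(x)/\sqrt d$. On $B(x_0,d^{-3})$ we have $p_z\ge1/(kN)$ for $z\neq0$. This proves (i).

The only distribution with mean $x_t$ is $(p_z(x_t))_z$. If $v=\iota(\chi_z)$ is in its support, then $p_z(x_t)P_t^+v$ is the projection of $g_z$ on the span of the support. So $\|\tl_t\|\le m/p_z(x_t)$ when $V_t=v$, and (ii) holds because $mN\le d^3$.

In the rounds considered in (iii), every $p_z(x_t)$ is positive, so the estimate is unbiased. Its norm is at most $mN\max\big(k,1/(\sqrt d\,s(x_t))\big)\le d^3/s(x_t)$.
\end{proof}

\end{document}
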